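\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Hlow}{\underline{H}}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{Fundamental Limits of LRS Estimators for \\ Min-entropy Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The longest repeated substring (LRS) estimator of NIST SP 800-90B reads a sequence only through its long repeats, at the lengths where no substring occurs 35 times. Woo \emph{et al.} improved the min-entropy estimates obtained from these data by using R\'enyi entropies of higher order. We determine how far such improvements can go as the sequence length $L$ tends to infinity. For independent and identically distributed (IID) sources on a fixed alphabet, the whole pattern of long repeats, including positions and overlaps, reveals the R\'enyi entropies of orders $2,\ldots,35$ and nothing else. If two sources share these entropies, the total variation distance between their patterns tends to zero. This follows from a sharp threshold on the repeat length at which two IID sources become indistinguishable. For each IID source, we then identify the largest limit that a conservative estimator can reach from these data, and we give one estimator that reaches it for all of them. The asymptotic bias on IID sources can be removed if and only if the alphabet has at most 35 symbols. Finally, a binary alphabet does not avoid the obstruction when the source has memory. We construct two periodic binary Markov sources of large order whose min-entropy rates differ and whose long repeats are asymptotically indistinguishable.
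\end{abstract}

\section{Introduction}

A cryptographic key is only as unpredictable as the noise source behind it. NIST Special Publication (SP) 800-90B~\cite{NIST} therefore credits a source with its min-entropy, which is set by the success probability of the best single guess. When the samples may be dependent, the standard runs ten estimators and keeps the smallest output.

One of the ten is the \emph{longest repeated substring (LRS) estimator}. It finds the first length $u$ at which no substring occurs 35 times, and it counts the repeated substrings of lengths $w\ge u$. These counts estimate the collision entropy, which can be much larger than the min-entropy. Woo, Yoo, Kim, Cassuto, and Kim~\cite{Woo} showed that the same counts can be put to better use. Their \emph{generalized LRS estimator} estimates the R\'enyi entropy of an order $\alpha$ and converts it into a lower bound on the min-entropy. The conversion is exact for independent and identically distributed (IID) bits. On larger alphabets it leaves an estimation gap.

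How much of this gap belongs to the estimator, and how much to the data? Expected counts do not answer the question. The number of long repeats grows as a power of the sequence length $L$. They have positions, they overlap, and they form chains. A repeat that overlaps itself forces a periodic stretch, whose probability can involve R\'enyi entropies of arbitrarily high order. An estimator is free to use all of this.

In this paper, we find the exact asymptotic limit for IID sources on a fixed alphabet of size $k$. We allow any estimator that is told $u$ and which pairs of substrings of length at least $u$ are equal. We call such an estimator \emph{LRS-type}, and we replace 35 by a general cutoff $c$. Our results are as follows.
\begin{enumerate}
\item Suppose that two non-deterministic IID sources first differ in the R\'enyi entropy of order $\alpha$, and let $h$ be the smaller of the two values. Repeats of length $w$ distinguish the sources below the length $\frac{\alpha}{\alpha-1}\frac{\log_2L}{h}$ and carry asymptotically no information above it. The transition has width $O(\log\log L)$ (Theorem~\ref{thm:threshold}).
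\item Hence, the data of an LRS-type estimator distinguish two IID sources if and only if they differ in one of the orders $2,\ldots,c$ (Theorem~\ref{thm:data}).
\item On each IID source, a conservative LRS-type estimator can asymptotically certify no more than the least min-entropy compatible with these $c-1$ values. One estimator attains this limit on every IID source (Theorem~\ref{thm:optimal}). Its bias vanishes on all of them if and only if $k\le c$ (Corollary~\ref{cor:gap}).
\item For every $c$, no LRS-type estimator is consistent on all stationary irreducible binary Markov sources of finite order (Theorem~\ref{thm:binary}). The examples are periodic, and we do not quantify their gap.
\end{enumerate}
For IID bytes and $c=35$, the best possible worst-case loss lies between $0.0027$ and $0.0142$ bits per sample. The generalized LRS estimator, applied to bytes with any order $\alpha\le6$, can lose more than $1.15$ bits.

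Matching moments is a standard route to lower bounds for symmetric properties of \emph{independent} samples~\cite{RRSS,Valiant,Acharya}. The overlapping substrings of one sequence are dependent, so those results do not cover them. The tight min-entropy sample bounds of~\cite{Adibi,Wang} concern estimators that see the entire sample. For sequences, Karlin and Ost~\cite{Karlin} studied the length of the longest word common to several strings. Arratia \emph{et al.}~\cite{Arratia} gave a Poisson process approximation for the long repeats of an IID sequence. We compare two sources directly, without approximating either law. This lets us handle polynomially many interacting repeats. We differentiate along a path of sources, as in Russo's formula~\cite{Russo}, and show that a position has no effect unless near-repeats tie it to many other positions. To put numbers on the resulting limit, we use the Chebyshev bounds of Anari \emph{et al.}~\cite{Anari}.

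Section~\ref{sec:prelim} defines the data of the LRS estimator. Section~\ref{sec:threshold} proves the threshold, and Section~\ref{sec:optimal} derives the optimal estimator. Section~\ref{sec:binary} treats binary Markov sources. Section~\ref{sec:numerical} evaluates the bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries: Power Sums and LRS Data}\label{sec:prelim}

\subsection{Entropies and Power Sums}

Let $\Delta_k$ be the set of distributions on $k\ge2$ symbols. For $\p\in\Delta_k$ and an integer $\alpha\ge1$, let
\begin{equation}
M_\alpha(\p)=\sum_xp_x^\alpha,\qquad \rho_\alpha(\p)=M_\alpha(\p)^{1/\alpha},
\end{equation}
and let $\theta(\p)=\max_xp_x$. The R\'enyi entropy of order $\alpha\ge2$ is $H_\alpha(\p)=\frac{1}{1-\alpha}\log_2M_\alpha(\p)$. The min-entropy is $H_\infty(\p)=-\log_2\theta(\p)$. We call $\p$ non-deterministic if $\theta(\p)<1$.

\begin{remark}\label{rem:norms}
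The norm $\rho_\alpha$ is at least $\theta$ and is non-increasing in $\alpha$. It is strictly decreasing for non-deterministic $\p$. Since $H_\alpha$ is non-increasing in $\alpha$, we also have, for $e\ge1$ and $\alpha\ge2$,
\begin{align}
M_{e+1}&\le\theta^{e}\le\rho_\alpha^{e},\label{eq:any}\\
M_{e+1}&\le\rho_\alpha^{e\alpha/(\alpha-1)}\quad\text{if }e\le\alpha-1.\label{eq:small}
\end{align}
\end{remark}

\begin{definition}[Equivalence]
We write $\p\sim_r\q$ if $M_m(\p)=M_m(\q)$ for all $1\le m\le r$.
\end{definition}

We write $\Prob_\p$ for the law of an IID sequence $\mathbf{s}=(s_1,\ldots,s_L)$ with marginal $\p$, where $L\ge2$. For a statistic $Z$, let $\TV_{\p,\q}(Z)$ be the total variation distance between its laws under $\Prob_\p$ and $\Prob_\q$. Limits are taken as $L\to\infty$ with the sources fixed. ``With high probability'' means with probability tending to one. The symbol $K_\alpha\ge1$ denotes a constant that depends only on $\alpha$ and may change between occurrences.

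\subsection{LRS Estimators and Their Data}

Let $v_\alpha$ be the largest $w$ such that some $w$-tuple occurs at least $\alpha$ times in $\mathbf{s}$, with overlaps allowed. Set $v_\alpha=0$ if there is none. Fix a cutoff $c\ge2$ and let $u=v_c+1$. Both~\cite{NIST} and~\cite{Woo} use $c=35$.

For $2\le\alpha<c$, the generalized LRS estimator~\cite[Algorithm 3]{Woo} computes
\begin{equation}\label{eq:Mtilde}
\widetilde M_\alpha=\max_{u\le w\le v_\alpha}\left(\frac{\sum_i\binom{C_i}{\alpha}}{\binom{L-w+1}{\alpha}}\right)^{1/w},
\end{equation}
where the $C_i$ count the occurrences of the distinct $w$-tuples. It then solves
\begin{equation}\label{eq:NU}
\widetilde M_\alpha=\widehat\theta^{\,\alpha}+\frac{(1-\widehat\theta)^\alpha}{(k-1)^{\alpha-1}}
\end{equation}
for $\widehat\theta\in[\frac1k,1]$, taking $\widehat\theta=\frac1k$ if $\widetilde M_\alpha\le k^{1-\alpha}$. It raises $\widehat\theta$ by a confidence margin and outputs the negative logarithm. Equation~\eqref{eq:NU} is the equality case of a bound of Ben-Bassat and Raviv~\cite{BenBassat}.

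\begin{definition}[LRS Data]\label{def:data}
The \emph{repeat relation} $R_w$ consists of the pairs $(i,j)$ with $1\le i,j\le L-w+1$ and
\[
(s_i,\ldots,s_{i+w-1})=(s_j,\ldots,s_{j+w-1}).
\]
The \emph{LRS data} are $\mathcal D=(u,R_u)$. An \emph{LRS-type estimator} is any function of $k$, $L$, $\mathcal D$, and independent randomness.
\end{definition}

\begin{remark}\label{rem:data}
We have $(i,j)\in R_{w+1}$ if and only if both $(i,j)$ and $(i+1,j+1)$ lie in $R_w$. The counts $C_i$ are the sizes of the equivalence classes of $R_w$. Hence, $\mathcal D$ determines all counts at all lengths $w\ge u$. It also determines $v_2,\ldots,v_c$, because these are at least $u-1$. In particular, the LRS estimator of~\cite{NIST} and both estimators of~\cite{Woo} are LRS-type. Moreover, on the event $\{v_c\ge w\}$, which is determined by $R_w$, the data $\mathcal D$ are a function of $R_w$.
\end{remark}

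\section{Information in Long Repeats}\label{sec:threshold}

\subsection{Closed Sets of Positions}

For use in Section~\ref{sec:binary}, we work with slightly richer data than $R_w$. A \emph{comparison} is a function $\kappa$ on pairs of symbols whose value determines whether the two symbols are equal. The \emph{$\kappa$-pattern} of $(y_1,\ldots,y_m)$ is the array $(\kappa(y_i,y_j))_{i,j}$. The main example is the indicator of equality.

Extend $\mathbf{s}$ by two more IID symbols $s_0$ and $s_{L+1}$. Let $R_w^\kappa$ consist of $R_w$ together with the values $\kappa(s_{i-1},s_{j-1})$ and $\kappa(s_{i+w},s_{j+w})$ for all $(i,j)\in R_w$ with $i\ne j$.

Fix $w\le L$. An \emph{alignment} is a pair of distinct starting points $a,b\in\{1,\ldots,L-w+1\}$. Its \emph{aligned pairs} are $\{a+t,b+t\}$ for $-1\le t\le w$. Those with $0\le t\le w-1$ are its \emph{inner pairs}.

\begin{definition}[Closed Set]
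Let $B\subseteq\{0,\ldots,L+1\}$. An alignment is \emph{$B$-plausible} if the two symbols agree on each of its inner pairs that is disjoint from $B$. The set $B$ is \emph{closed} if no $B$-plausible alignment has an aligned pair with exactly one position in $B$.
\end{definition}

Thus, if the symbols in a closed set are erased, any repeat that remains possible compares erased symbols only with each other.

\begin{lemma}\label{lem:closed}
Each position $i$ lies in a smallest closed set $\Gamma(i)$, which does not depend on $s_i$. Fix a set $B\ni i$ and an event $E$ determined by $R_w^\kappa$. Then the indicator of $E\cap\{\Gamma(i)=B\}$ is a function of $(s_j)_{j\notin B}$ and of the $\kappa$-pattern of $(s_j)_{j\in B}$.
\end{lemma}
\begin{IEEEproof}
If $B'\subseteq B$, every $B'$-plausible alignment is $B$-plausible. Hence, an intersection of closed sets is closed. The set of all positions is closed, so $\Gamma(i)$ exists. Whether a set is closed depends only on the symbols outside it. Therefore, $\Gamma(i)$ does not depend on $s_i$.

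The symbols outside $B$ determine the $B$-plausible alignments and whether $B$ is closed. If $B$ is not closed, the indicator is zero. Suppose that it is closed. Every aligned pair of a $B$-plausible alignment then lies inside $B$ or outside $B$. So the given information determines the value of $\kappa$ on all these pairs. Every repeat is $B$-plausible, and so is every $B'$-plausible alignment with $B'\subseteq B$. These values therefore determine $R_w^\kappa$ and which subsets of $B$ are closed. The latter decides whether $\Gamma(i)=B$.
\end{IEEEproof}

The next lemma shows that closed sets of size $\alpha$ are rarely needed once $w$ exceeds $\ln L/\ln(1/\rho_\alpha)$ by a small margin.

\begin{lemma}\label{lem:tail}
Let $\alpha\ge2$ and $\Lambda=L\rho_\alpha(\p)^{w-2\alpha}$. If $\Lambda\le1$, then
\begin{equation}
\sum_{i=0}^{L+1}\Prob_\p\big(|\Gamma(i)|\ge\alpha\big)\le K_\alpha w^{2\alpha}\Lambda .
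\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tail}.
\end{IEEEproof}

We also need the size of $v_\alpha$. Results of this kind go back to~\cite{Karlin}; we prove the form that we use.

\begin{lemma}\label{lem:v}
Let $\alpha\ge2$, $\rho=\rho_\alpha(\p)$, and $1\le w\le L$. Then
\begin{align}
\Prob_\p(v_\alpha\ge w)&\le K_\alpha w^{2\alpha}L\rho^{w-2\alpha},\label{eq:vup}\\
\Prob_\p(v_\alpha<w)&\le K_\alpha\big/\big(\lfloor L/w\rfloor\rho^w\big).\label{eq:vlow}
\end{align}
Hence, for non-deterministic $\p$, there is a constant $A$ such that, with high probability,
\begin{equation}\label{eq:v}
\left|v_\alpha-\frac{\ln L}{\ln(1/\rho)}\right|\le A\ln\ln L .
\end{equation}
For every $\p$, we have $L^{-1/v_\alpha}=\rho+O(\ln\ln L/\ln L)$ with high probability.
\end{lemma}
\begin{IEEEproof}
A repeat is $B$-plausible for every $B$. So if a $w$-tuple starts at $\alpha$ positions, one of which is $i$, all of them lie in $\Gamma(i)$. Lemma~\ref{lem:tail} now gives~\eqref{eq:vup}, which is trivial if $\Lambda>1$.

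For~\eqref{eq:vlow}, take $l=\lfloor L/w\rfloor$ disjoint blocks of length $w$ and put $\lambda=l\rho^w$. We may assume that $\lambda\ge\alpha$. Let $D$ count the sets of $\alpha$ equal blocks. Then $\E D=\binom l\alpha\rho^{\alpha w}\ge(\lambda/\alpha)^\alpha$. Disjoint sets give independent events. Two sets that share $j\ge1$ blocks are both counted with probability $M_{2\alpha-j}^w\le\rho^{(2\alpha-j)w}$. Hence, $\mathsf{Var}(D)\le K_\alpha\lambda^{2\alpha-1}$, and Chebyshev's inequality gives~\eqref{eq:vlow}.

Both bounds tend to zero at the ends of the interval in~\eqref{eq:v} when $A\ln(1/\rho)>2\alpha$. The last claim follows from~\eqref{eq:v}, or from $v_\alpha=L-\alpha+1$ if $\p$ is deterministic.
\end{IEEEproof}

\subsection{Invisible Perturbations}

An \emph{arc} is a continuous map $t\mapsto\p^t\in\Delta_k$ on a compact interval that is continuously differentiable in the interior and has finite length $\ell=\int\|\dot\p^t\|_1\,dt$.

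\begin{definition}[Invisible Arc]
An arc is \emph{$r$-invisible} for $\kappa$ if
\begin{equation}\label{eq:invisible}
\sum_x\dot p^t_x\;\E f(x,Y_2,\ldots,Y_r)=0
\end{equation}
for every interior $t$ and every function $f$ of the $\kappa$-pattern of $r$ symbols. Here $Y_2,\ldots,Y_r$ are IID with law $\p^t$.
\end{definition}

Since $f$ may ignore some of its arguments, \eqref{eq:invisible} then holds for fewer than $r$ symbols as well.

\begin{proposition}\label{prop:arc}
Let an $(\alpha-1)$-invisible arc of length $\ell$ join $\p$ to $\q$. Suppose that $\rho_\alpha(\p^t)\le\rho\le1$ for all $t$ and that $L\rho^{w-2\alpha}\le1$. Then
\begin{equation}
\TV_{\p,\q}(R_w^\kappa)\le\frac\ell2K_\alpha w^{2\alpha}L\rho^{w-2\alpha}.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Let $E$ be an event determined by $R_w^\kappa$. Write $\Prob_t$ for $\Prob_{\p^t}$, and write $\Prob_t^{i,x}$ for the same law with $s_i$ set to $x$. The product rule gives
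\begin{equation}\label{eq:russo}
\frac{d}{dt}\Prob_t(E)=\sum_{i=0}^{L+1}\sum_x\dot p_x^t\,\Prob_t^{i,x}(E).
\end{equation}
In the $i$th term, split $E$ according to the value $B$ of $\Gamma(i)$. Suppose that $|B|\le\alpha-1$, and condition on the symbols outside $B$. By Lemma~\ref{lem:closed}, what remains is a function of the $\kappa$-pattern of $(s_j)_{j\in B}$. Its contribution vanishes by~\eqref{eq:invisible}.

Only the event $E\cap\{|\Gamma(i)|\ge\alpha\}$ is left. Since $\Gamma(i)$ does not depend on $s_i$, its probability under $\Prob_t^{i,x}$ lies between $0$ and $\Prob_t(|\Gamma(i)|\ge\alpha)$ for every $x$. Since $\sum_x\dot p_x^t=0$, we obtain
\[
\left|\frac{d}{dt}\Prob_t(E)\right|\le\frac{\|\dot\p^t\|_1}{2}\sum_i\Prob_t\big(|\Gamma(i)|\ge\alpha\big).
\]
The hypothesis forces $w>2\alpha$, so Lemma~\ref{lem:tail} applies at every $t$. Integration over $t$ completes the proof.
\end{IEEEproof}

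\begin{lemma}\label{lem:moments}
An arc along which $M_1,\ldots,M_r$ are constant is $r$-invisible for the indicator of equality.
\end{lemma}
\begin{IEEEproof}
For a partition $\pi$ of $\{1,\ldots,r\}$, let $f_\pi$ indicate that the symbols are constant on each block of $\pi$. By M\"obius inversion, the $f_\pi$ span the functions of the equality pattern. Suppose that the block containing $1$ has size $m$. For $f=f_\pi$, the left side of~\eqref{eq:invisible} is a product of power sums times
\[
\sum_x\dot p^t_x(p^t_x)^{m-1}=\frac1m\frac{d}{dt}M_m(\p^t)=0 .
\]
\end{IEEEproof}

Connectedness of the level sets of power sums is known~\cite{Kostov,Acevedo}. We need control of the length of the path and of the next power sum, so we construct the path directly.

\begin{lemma}\label{lem:path}
If $\p\sim_r\q$, then $\p$ can be joined to $\q$ by finitely many arcs and permutations of the symbols. The arcs have total length at most $2$. Along them, $M_1,\ldots,M_r$ are constant and $M_{r+1}\le\max\{M_{r+1}(\p),M_{r+1}(\q)\}$.
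\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:path}.
\end{IEEEproof}

\subsection{Threshold on the Repeat Length}

\begin{theorem}\label{thm:threshold}
Let $\alpha\ge2$, let $\p\sim_{\alpha-1}\q$, and put $\rho=\max\{\rho_\alpha(\p),\rho_\alpha(\q)\}$. For all $1\le w\le L$,
\begin{equation}\label{eq:main}
\TV_{\p,\q}(R_w)\le K_\alpha w^{2\alpha}L\rho^{w-2\alpha}.
\end{equation}
Suppose further that $\p$ and $\q$ are non-deterministic and that $M_\alpha(\p)\ne M_\alpha(\q)$. Let
\[
w^*=\frac{\ln L}{\ln(1/\rho)}=\frac{\alpha}{\alpha-1}\cdot\frac{\log_2L}{\min\{H_\alpha(\p),H_\alpha(\q)\}} .
\]
Then there is a constant $A$ such that
\begin{equation}
\TV_{\p,\q}(R_w)\to
\begin{cases}
0,&\text{if }w\ge w^*+A\ln\ln L;\\
1,&\text{if }w\le w^*-A\ln\ln L.
\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The bound~\eqref{eq:main} is trivial if $L\rho^{w-2\alpha}>1$. Otherwise, take the arcs of Lemma~\ref{lem:path} with $r=\alpha-1$. They are $(\alpha-1)$-invisible by Lemma~\ref{lem:moments}, and $\rho_\alpha\le\rho$ along them. Permuting the symbols does not change the law of $R_w$. Summing Proposition~\ref{prop:arc} over the arcs gives~\eqref{eq:main}.

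By Remark~\ref{rem:data}, $\TV_{\p,\q}(R_w)$ is non-increasing in $w$. So it suffices to consider the two boundary values of $w$. At $w=\lceil w^*+A\ln\ln L\rceil$, the right side of~\eqref{eq:main} tends to zero if $A\ln(1/\rho)>2\alpha$. Now let $w=\lfloor w^*-A\ln\ln L\rfloor$ and, by symmetry, let $\rho=\rho_\alpha(\p)>\rho_\alpha(\q)$. The event $\{v_\alpha\ge w\}$ is determined by $R_w$. By Lemma~\ref{lem:v}, its probability tends to one under $\p$ and to zero under $\q$.
\end{IEEEproof}

Thus, the $\alpha$-fold repeats that the generalized LRS estimator counts are essentially the only way to see order $\alpha$. Slightly beyond the length at which they disappear, no arrangement of the remaining repeats can replace them.

\section{Optimal LRS-type Estimator}\label{sec:optimal}

\subsection{Lower Bound and Matching Estimator}

\begin{theorem}\label{thm:data}
Let $\p,\q\in\Delta_k$. If $\p\sim_c\q$, then $\TV_{\p,\q}(\mathcal D)=O(L^{-\eta})$ for some $\eta>0$ depending on $\p$, $\q$, and $c$. Otherwise, $\TV_{\p,\q}(\mathcal D)\to1$.
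\end{theorem}
\begin{IEEEproof}
Let $\p\sim_c\q$. If one source is deterministic, so is the other, and $\mathcal D$ is the same constant for both. Otherwise, Remark~\ref{rem:norms} gives
\[
\rho:=\max\{\rho_{c+1}(\p),\rho_{c+1}(\q)\}<\rho_c(\p)=\rho_c(\q)<1.
\]
Choose $\beta$ with
\begin{equation}\label{eq:beta}
\frac1{\ln(1/\rho)}<\beta<\frac1{\ln(1/\rho_c(\p))},
\end{equation}
and set $w=\lceil\beta\ln L\rceil$. By Remark~\ref{rem:data},
\[
\TV_{\p,\q}(\mathcal D)\le\TV_{\p,\q}(R_w)+\Prob_\p(v_c<w)+\Prob_\q(v_c<w).
\]
The first term is polynomially small by~\eqref{eq:main} with $\alpha=c+1$. The other two are polynomially small by~\eqref{eq:vlow}.

If $M_\alpha(\p)\ne M_\alpha(\q)$ for some $2\le\alpha\le c$, then $L^{-1/v_\alpha}$ is a function of $\mathcal D$ that has different limits under the two sources, by Lemma~\ref{lem:v}.
\end{IEEEproof}

\begin{definition}[Conservative Estimator]
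An estimator $\widehat H$ is \emph{conservative} if $\Prob_\p(\widehat H>H_\infty(\p)+\epsilon)\to0$ for every $\p\in\Delta_k$ and every $\epsilon>0$.
\end{definition}

Define
\begin{equation}
\Hlow_c(\p)=\min\{H_\infty(\q):\q\in\Delta_k,\ \q\sim_c\p\}.
\end{equation}
The minimum exists by compactness. Algorithm~\ref{algo:opt} estimates it by minimizing over the distributions that fit the observed statistics, a principle due to Hagerty and Draper~\cite{Hagerty}.

\begin{algorithm}[!t]
\caption{Asymptotically optimal LRS-type estimator}\label{algo:opt}
\textbf{Input:} LRS data $\mathcal D$ with cutoff $c$.\\
\textbf{Output:} Min-entropy estimate $\widehat H^*$.
\begin{algorithmic}[1]
\State For $2\le\alpha\le c$, set $\widehat\rho_\alpha:=L^{-1/v_\alpha}$, or $0$ if $v_\alpha=0$.
\State Let $\mathcal Q$ be the set of $\q\in\Delta_k$ such that $|\rho_\alpha(\q)-\widehat\rho_\alpha|\le(\ln L)^{-1/2}$ for all $2\le\alpha\le c$.
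\State $\widehat H^*:=\min_{\q\in\mathcal Q}H_\infty(\q)$, or $0$ if $\mathcal Q$ is empty.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:optimal}
Every conservative LRS-type estimator satisfies
\begin{equation}\label{eq:ceiling}
\Prob_\p\big(\widehat H>\Hlow_c(\p)+\epsilon\big)\to0
\end{equation}
for every $\p\in\Delta_k$ and $\epsilon>0$. The estimator $\widehat H^*$ is conservative and converges in probability to $\Hlow_c(\p)$ for every $\p\in\Delta_k$.
\end{theorem}
\begin{IEEEproof}
Choose $\q\sim_c\p$ with $H_\infty(\q)=\Hlow_c(\p)$. The event in~\eqref{eq:ceiling} has vanishing probability under $\q$. By Theorem~\ref{thm:data}, it has vanishing probability under $\p$ too.

By Lemma~\ref{lem:v}, with high probability $\mathcal Q$ contains every $\q\sim_c\p$ and is contained in
\[
\mathcal Q_L=\Big\{\q:\max_{2\le\alpha\le c}|\rho_\alpha(\q)-\rho_\alpha(\p)|\le2(\ln L)^{-1/2}\Big\}.
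\]
On this event, $\min_{\mathcal Q_L}H_\infty\le\widehat H^*\le\Hlow_c(\p)\le H_\infty(\p)$. The compact sets $\mathcal Q_L$ decrease to $\{\q:\q\sim_c\p\}$, and $H_\infty$ is continuous. Hence, the left side tends to $\Hlow_c(\p)$.
\end{IEEEproof}

The ceiling~\eqref{eq:ceiling} also binds any LRS-type estimator that is conservative on a larger class containing the IID sources. The optimality of $\widehat H^*$ is claimed only for IID sources.

\subsection{Bias of the Optimal Estimator}

Define the worst-case gap
\begin{equation}
G(k,c)=\max\{H_\infty(\p)-H_\infty(\q):\p,\q\in\Delta_k,\ \p\sim_c\q\}.
\end{equation}
By Theorem~\ref{thm:optimal}, this is exactly the smallest worst-case asymptotic loss of a conservative LRS-type estimator on IID sources. It is also the logarithm of the best factor to which the top $c$ coefficients determine the largest root of a polynomial with $k$ nonnegative roots. That problem was studied in~\cite{Anari}, and the two bounds in~\eqref{eq:G} below use the arguments of~\cite[Section 3]{Anari}.

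\begin{corollary}\label{cor:gap}
An LRS-type estimator that converges in probability to $H_\infty(\p)$ for every $\p\in\Delta_k$ exists if and only if $k\le c$. If $k>c$, then
\begin{equation}\label{eq:G}
\frac{1}{\cos\frac{\pi}{2c+2}}\le2^{G(k,c)/2}\le\cosh\frac{\arccosh(2k-1)}{2c}.
\end{equation}
In that case, every LRS-type estimator, conservative or not, satisfies
\[
\limsup_{L\to\infty}\Prob_\p\big(|\widehat H-H_\infty(\p)|\ge G(k,c)/2\big)\ge\tfrac12
\]
for some $\p\in\Delta_k$.
\end{corollary}
\begin{IEEEproof}
If $k\le c$, Newton's identities show that $\p\sim_c\q$ only when $\q$ is a permutation of $\p$. So $\Hlow_c=H_\infty$, and $\widehat H^*$ is consistent.

Let $k>c$ and $n=c+1$. For $0\le j<n$, set
\[
p_j=\frac{1+\cos\frac{(2j+1)\pi}{n}}{n},\qquad q_j=\frac{1+\cos\frac{2j\pi}{n}}{n},
\]
and give the other symbols probability zero. A trigonometric polynomial of degree less than $n$ has the same average on all sets of $n$ equally spaced points. Hence, $\p,\q\in\Delta_k$ and $\p\sim_c\q$. Since $\theta(\p)/\theta(\q)=\cos^2\frac{\pi}{2n}$, the lower bound follows.

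For the upper bound, let $\p\sim_c\q$ and $\gamma=\theta(\q)/\theta(\p)\ge1$. The Chebyshev polynomial $T_c$ satisfies
\[
\sum_xT_c\Big(\frac{2q_x}{\theta(\p)}-1\Big)=\sum_xT_c\Big(\frac{2p_x}{\theta(\p)}-1\Big)\le k.
\]
Every term on the left is at least $-1$. Hence, $T_c(2\gamma-1)\le2k-1$, which is the upper bound.

Finally, take a pair that attains $G(k,c)$. No output is within less than $G(k,c)/2$ of both min-entropies. By Theorem~\ref{thm:data}, the two error probabilities sum to at least $1-o(1)$.
\end{IEEEproof}

Woo \emph{et al.} showed that the estimation gap of the collision probability vanishes for $k=2$~\cite{Woo}. With the same data, the asymptotic bias on IID sources can thus be removed for all $k\le35$, and for no larger $k$.

\begin{remark}[Shorter Tuples]
The restriction to lengths $w\ge u$ is essential, since symbol frequencies alone identify an IID source. However, the final estimate of SP 800-90B obeys the same ceiling. Its $t$-tuple estimator includes the length $v_c$, at which the most common tuple has frequency at least $1/L$. Its output is therefore at most $(\log_2L)/v_c$. By Lemma~\ref{lem:v}, this tends to $-\log_2\rho_c(\p)$. That limit is at most $\Hlow_c(\p)$, because $\theta(\q)\le\rho_c(\q)=\rho_c(\p)$ whenever $\q\sim_c\p$.
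\end{remark}

\section{Binary Sources with Memory}\label{sec:binary}

The LRS estimator is intended for non-IID sources, and these are often binary. We now show that the condition $k\le c$ no longer suffices once the source has memory. The min-entropy rate of a stationary source is the limit of $-\frac1m\log_2\max_y\Prob((s_1,\ldots,s_m)=y)$ as $m\to\infty$.

\begin{theorem}\label{thm:binary}
For every cutoff $c\ge2$, there are two stationary, irreducible, periodic binary Markov sources of finite order with different min-entropy rates such that the total variation distance between the laws of their LRS data tends to zero. Hence, no LRS-type estimator is consistent for both.
\end{theorem}
\begin{IEEEproof}
We encode IID symbols as bits. A repeat of bits can end inside a codeword, so we must also hide partial matches between symbols.

\emph{Step 1: An invisible arc.} Choose $n$ with $2^n>(n+1)^{c(c-1)}$, and take the alphabet $\{0,1\}^n$. Let $\kappa(x,y)$ record the lengths of the longest common prefix and the longest common suffix of $x$ and $y$. There are at most $(n+1)^{c(c-1)}$ possible $\kappa$-patterns $\sigma$ of $c$ symbols. Consider the linear equations
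\begin{equation}\label{eq:kernel}
\sum_xh_x\,\Prob_\p\big((x,Y_2,\ldots,Y_c)\text{ has pattern }\sigma\big)=0,
\end{equation}
one for each $\sigma$. Their coefficients are polynomials in $\p$ on the hyperplane $\sum_xp_x=1$, and there are more unknowns than equations. Solve over the field of rational functions on this hyperplane and clear denominators. This gives a polynomial solution $\mathbf h(\p)$ with some coordinate $h_{x^*}$ not identically zero. Summing~\eqref{eq:kernel} over $\sigma$ shows that $\sum_xh_x=0$.

The positive distributions whose unique largest entry is at $x^*$ form a nonempty open subset of the hyperplane. Choose $\p^0$ in this set with $h_{x^*}(\p^0)\ne0$, and solve $\dot\p^t=\mathbf h(\p^t)$ for a short time $0\le t\le t_1$. By~\eqref{eq:kernel}, the resulting arc is $c$-invisible for $\kappa$. For small $t_1$, it stays in the open set, $\theta(\p^t)$ is strictly monotone, and
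\[
\max_t\rho_{c+1}(\p^t)<\min_t\rho_c(\p^t).
\]
Let $\p=\p^0$ and $\q=\p^{t_1}$. As in~\eqref{eq:beta}, choose $\beta$ strictly between the values of $1/\ln(1/\rho)$ at the two sides of this inequality. For a sequence of $N$ symbols, let $w=\lceil\beta\ln N\rceil$. Proposition~\ref{prop:arc} gives $\TV_{\p,\q}(R_w^\kappa)\to0$. By~\eqref{eq:vlow}, under either source, the symbols at positions $2,\ldots,N-2$ contain a $c$-fold repeat of length $w+1$ with high probability.

\emph{Step 2: Encoding.} Encode the symbol $y=(y_1,\ldots,y_n)$ by the codeword
\[
1\,1\,0\;y_1\,0\;y_2\,0\;\cdots\;y_n\,0
\]
of length $b=2n+3$. Concatenate the codewords, and start reading at an independent uniform offset within the first one. The string $11$ occurs only at the start of a codeword, so any $b+1$ consecutive bits determine their phase. They also contain the part of the current codeword emitted so far. The bits therefore form a stationary irreducible Markov source of order at most $b+1$ and period $b$. The largest probability of a string of $m$ bits is within a constant factor of $\theta^{m/b}$. The two min-entropy rates are thus $H_\infty(\p)/b$ and $H_\infty(\q)/b$, which differ.

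\emph{Step 3: The LRS data.} A sample of $L$ bits lies within the first $N=\lceil L/b\rceil+1$ codewords and contains the codewords $2,\ldots,N-2$. Put $w'=(w+1)b$. Two equal substrings of $w'$ bits have the same phase. Each consists of a suffix of a codeword, at least $w$ whole codewords, and a prefix of a codeword, where the suffix and prefix may be empty. For two substrings in phase, $R_w$ decides whether the whole codewords agree. If they do, the values of $\kappa$ stored in $R_w^\kappa$ decide whether the two ends agree.

Hence, the repeat relation of the bits at length $w'$ is a function of the offset and of $R_w^\kappa$. The total variation distance between its two laws tends to zero. By Step~1, the bits contain a $c$-fold repeat of length $w'$ with high probability under either source. On that event, their LRS data are a function of this relation, by Remark~\ref{rem:data}.
\end{IEEEproof}

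\section{Numerical Results}\label{sec:numerical}

We compare the optimal gap with the loss of the generalized LRS estimator when it is applied directly to $k$-ary symbols. All values come from closed-form bounds.

\begin{proposition}\label{prop:loss}
Let $2\le\alpha<c$, and let $\p\in\Delta_k$ be uniform on $n$ symbols, where $2\le n\le k-2$. With high probability, the generalized LRS estimator of order $\alpha$ underestimates $H_\infty(\p)$ by at least
\begin{equation}\label{eq:loss}
\frac1\alpha\log_2\left[n\left(1-\Big(\frac n{k-1}\Big)^{\alpha-1}\right)\right]-o(1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Since $\rho_\alpha>\rho_c$, Lemma~\ref{lem:v} gives $v_\alpha\ge u$ with high probability. The term $w=v_\alpha$ in~\eqref{eq:Mtilde} then gives $\widetilde M_\alpha\ge L^{-\alpha/v_\alpha}=n^{1-\alpha}-o(1)$. By~\eqref{eq:NU}, $\widehat\theta^{\,\alpha}\ge\widetilde M_\alpha-(k-1)^{1-\alpha}$. The confidence margin only lowers the output, and $H_\infty(\p)=\log_2n$.
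\end{IEEEproof}

\begin{table}[!t]
\renewcommand{\arraystretch}{1.2}
\caption{Worst-case Asymptotic Loss on IID Sources in Bits per Sample ($c=35$)}
\label{tab:loss}
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
 & \multicolumn{3}{c|}{Generalized LRS estimator} & Optimum\\ \cline{2-4}
$k$ & $\alpha=2$ & $\alpha=6$ & $\alpha=34$ & $G(k,35)$\\ \hline\hline
$32$ & $\ge1.47$ & $\ge0.65$ & $\ge0.11$ & $0$\\ \hline
$64$ & $\ge1.98$ & $\ge0.82$ & $\ge0.14$ & $0.0027$ to $0.0091$\\ \hline
$256$ & $\ge2.99$ & $\ge1.15$ & $\ge0.20$ & $0.0027$ to $0.0142$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab:loss} evaluates~\eqref{eq:loss} at $n=k/2$, together with~\eqref{eq:G}. For $k=256$, the bound~\eqref{eq:loss} exceeds $1.15$ bits for every $\alpha\le6$ and $0.2$ bits for every $\alpha\le34$. Most of the worst-case loss of a single order is therefore avoidable, but a positive part is not.

These are limits as $L\to\infty$. The inputs $\widehat\rho_\alpha$ of Algorithm~\ref{algo:opt} are shown to converge only at a logarithmic rate, and the constants in~\eqref{eq:main} are large for $c=35$. We make no claim about the accuracy of the algorithm at practical sample sizes.

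\section{Conclusion}\label{sec:conclusion}

For IID sources, the cutoff in the first step of the LRS estimator fixes what can be learned from its data. With cutoff $c$, the long repeats asymptotically reveal the R\'enyi entropies of orders $2,\ldots,c$ and nothing more. This determines the best conservative estimate for every such source and shows that the bias can be removed exactly when $k\le c$. For binary Markov sources of large order, no fixed cutoff removes it. The size of the unavoidable gap for such sources remains open.

\appendices

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

Write $\rho=\rho_\alpha(\p)$. Since $\Lambda\le1$ and $L\ge2$, we have $w>2\alpha$.

\emph{Step 1: Witnesses.} Start with $B=\{i\}$. While $B$ is not closed, some $B$-plausible alignment pairs a member of $B$ with a position outside $B$; add that position. If $B\subseteq\Gamma(i)$, the alignment is also $\Gamma(i)$-plausible, so the new position lies in $\Gamma(i)$. The process therefore ends at $\Gamma(i)$.

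If $|\Gamma(i)|\ge\alpha$, the process gives distinct positions $j_1=i,j_2,\ldots,j_\alpha$. Each $j_m$ with $m\ge2$ is joined by a \emph{link} to an earlier position $j_{\pi(m)}$. The inner pairs of the corresponding alignment are
\begin{equation}\label{eq:edges}
\{j_m+\delta,\ j_{\pi(m)}+\delta\},\qquad\delta\in W_m,
\end{equation}
where $W_m\subseteq[-w,w]$ is one of $w+2$ possible intervals of $w$ integers. At most $2\alpha$ of these pairs meet $\{j_1,\ldots,j_\alpha\}$. We call the other pairs the \emph{edges} of the link. Each link has at least $w-2\alpha$ edges, and the two symbols on every edge are equal.

Call the choice of positions, links, and intervals a \emph{witness}. Join two of its positions if they are at distance at most $2w$, and call the connected components \emph{groups}. The \emph{neighborhood} of a group is the union of the intervals $[j-w,j+w]$ over its members $j$. Different groups have disjoint neighborhoods.

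In each group, one position has at most $L+2$ values and the others lie within $2\alpha w$ of it. Hence, the number of witnesses with $g$ groups, summed over all $i$, is at most
\begin{equation}\label{eq:count}
K_\alpha L^gw^{\alpha-g}(w+2)^{\alpha-1}\le K_\alpha w^{2\alpha}L^g .
\end{equation}

We claim that, for a fixed witness with $g$ groups, all its edges join equal symbols with probability at most $\rho^{g(w-2\alpha)}$. We use the following fact. If a set of edges forms a forest whose components have $e_1,e_2,\ldots$ edges, then the symbols agree along all of them with probability $\prod_\nu M_{e_\nu+1}$.

\emph{Step 2: The case $g=\alpha$.} The positions $j_m+\delta$ are distinct for distinct pairs $(m,\delta)$. For each $\delta$, the edges~\eqref{eq:edges} form a subgraph of a copy of the tree of links. So all the edges form a forest whose components have at most $\alpha-1$ edges each. There are at least $(\alpha-1)(w-2\alpha)$ edges. By~\eqref{eq:small}, the probability is at most $\rho^{\alpha(w-2\alpha)}$.

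\emph{Step 3: The case $g<\alpha$.} The links connect all groups. Choose $g-1$ of them that form a spanning tree on the groups. Assign an integer $o_Q$ to each group $Q$, and define the \emph{height} of a position $j$ in the neighborhood of $Q$ as $j-o_Q$. Since the chosen links form a tree, we can choose the $o_Q$ so that each chosen link joins two positions of equal height.

Some other link joins positions of different heights. Otherwise, all of $j_1,\ldots,j_\alpha$ would have the same height. Two of them lie in the same group because $g<\alpha$, and these two would coincide. Fix such an extra link, with height difference $d\ne0$.

The edges of these $g$ links are distinct and form a forest. Indeed, each height contains at most one position from each neighborhood. So the edges of the tree links at that height form a subgraph of a copy of the spanning tree, and they contain no cycle. The edges of the extra link join heights $y$ and $y+d$, with at most one edge for each $y$. A cycle using such an edge would project to a closed trail in the graph on $\mathbb Z$ with edges $\{y,y+d\}$. That graph has no cycle.

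This forest has at least $g(w-2\alpha)$ edges. By~\eqref{eq:any}, the probability is at most $\rho^{g(w-2\alpha)}$. The claim follows.

A union bound with~\eqref{eq:count} now gives
\[
\sum_i\Prob_\p\big(|\Gamma(i)|\ge\alpha\big)\le K_\alpha w^{2\alpha}\sum_{g=1}^\alpha\Lambda^g\le K_\alpha w^{2\alpha}\Lambda .
\]

\section{Proof of Lemma~\ref{lem:path}}\label{app:path}

Regard $\p$ and $\q$ as multisets of $k$ numbers, and set aside their common entries. If nothing remains, one is a permutation of the other. Otherwise, let the remaining entries be $y_1\ge\cdots\ge y_n$ and $z_1\ge\cdots\ge z_n$. No $y_i$ equals any $z_j$, and $\sum_i\phi(y_i)=\sum_i\phi(z_i)$ for every polynomial $\phi$ of degree at most $r$.

\emph{Step 1: Sign changes.} The sequence $y_i-z_i$ changes sign at least $r$ times. To see this, let $I_j$ be the open interval between $y_j$ and $z_j$. If the sign changes between $i$ and $i+1$, put $\xi_i=\min\{y_i,z_i\}$. Then $I_j$ lies above $\xi_i$ for $j\le i$ and below it for $j>i$.

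Suppose that there are fewer than $r$ changes. With a suitable sign, the polynomial $\phi'(x)=\pm\prod_i(x-\xi_i)$, where the product is over the changes, has the sign of $y_j-z_j$ on every $I_j$. Its antiderivative $\phi$ has degree at most $r$ and satisfies $\phi(y_j)>\phi(z_j)$ for all $j$. This is a contradiction.

\emph{Step 2: One arc.} Choose indices $i_0<\cdots<i_r$ at which the signs alternate, and write $\eta_j=y_{i_j}$ and $\zeta_j=z_{i_j}$. Exchanging the roles of $\p$ and $\q$ if necessary, assume that $\eta_0>\zeta_0$. Then
\[
\eta_0>\zeta_0\ge\zeta_1>\eta_1\ge\eta_2>\zeta_2\ge\zeta_3>\eta_3\ge\cdots .
\]
Let $\Omega(x)=\prod_{j=0}^r(x-\eta_j)$. The open intervals $I_{i_0},\ldots,I_{i_r}$ are disjoint. On $I_{i_j}\cup\{\zeta_j\}$, the polynomial $\Omega$ is negative, because it does not vanish there and an odd number of its roots lie above. Put $\tau=\min_j(-\Omega(\zeta_j))>0$.

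For $0<t<\tau$, the polynomial $\Omega+t$ is positive at $\eta_j$ and negative at $\zeta_j$. So it has a root $x_j(t)$ in each $I_{i_j}$. These are all of its $r+1$ roots, and they are simple. Hence, each $x_j$ is continuously differentiable, with $\dot x_j=-1/\Omega'(x_j)\ne0$. It extends continuously to $[0,\tau]$, starts at $\eta_j$, and moves monotonically toward $\zeta_j$.

Replace each entry $\eta_j$ of $\p$ by $x_j(t)$. The entries remain nonnegative. Only the constant term of $\Omega+t$ depends on $t$. By Newton's identities, $M_1,\ldots,M_r$ are therefore constant, and $M_{r+1}$ decreases by $(r+1)t$. At $t=\tau$, one of the $\zeta_j$ is a root of $\Omega+\tau$. So the two multisets have gained a common entry.

\emph{Step 3: Iteration.} Repeat this construction with the new pair. After at most $k$ rounds, the two multisets coincide. Each round moves one of them and lowers its value of $M_{r+1}$. The arcs leaving $\p$, followed by the reversed arcs leaving $\q$, thus satisfy the bound on $M_{r+1}$.

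For the length, consider the smallest $\ell_1$ distance between the two vectors over all permutations. It is attained by matching the entries in sorted order, and it is unchanged when common entries are set aside. Each round moves entries monotonically toward their matches, so it reduces this distance by at least the length of its arc. The distance is initially at most $2$.

\begin{thebibliography}{99}

\bibitem{NIST}
M.~S. Turan, E.~Barker, J.~Kelsey, K.~A. McKay, M.~L. Baish, and M.~Boyle, \emph{Recommendation for the Entropy Sources Used for Random Bit Generation}, NIST Special Publication 800-90B, Jan. 2018.

\bibitem{Woo}
J.~Woo, C.~Yoo, Y.-S. Kim, Y.~Cassuto, and Y.~Kim, ``Generalized LRS estimator for min-entropy estimation,'' arXiv:2112.09376, Dec. 2021.

\bibitem{RRSS}
S.~Raskhodnikova, D.~Ron, A.~Shpilka, and A.~Smith, ``Strong lower bounds for approximating distribution support size and the distinct elements problem,'' \emph{SIAM J. Comput.}, vol.~39, no.~3, pp. 813--842, 2009.

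\bibitem{Valiant}
P.~Valiant, ``Testing symmetric properties of distributions,'' \emph{SIAM J. Comput.}, vol.~40, no.~6, pp. 1927--1968, 2011.

\bibitem{Acharya}
J.~Acharya, A.~Orlitsky, A.~T. Suresh, and H.~Tyagi, ``The complexity of estimating R\'enyi entropy,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)}, 2015, pp. 1855--1869.

\bibitem{Adibi}
A.~Adibi and P.~Krysta, ``Tight sample bounds for R\'enyi and min-entropy estimation,'' arXiv:2607.16966, 2026.

\bibitem{Wang}
Q.~Wang, ``Optimal min-entropy estimation with high probability,'' arXiv:2611.23116, 2026.

\bibitem{Karlin}
S.~Karlin and F.~Ost, ``Maximal length of common words among random letter sequences,'' \emph{Ann. Probab.}, vol.~16, no.~2, pp. 535--563, 1988.

\bibitem{Arratia}
R.~Arratia, D.~Martin, G.~Reinert, and M.~S. Waterman, ``Poisson process approximation for sequence repeats, and sequencing by hybridization,'' \emph{J. Comput. Biol.}, vol.~3, no.~3, pp. 425--463, 1996.

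\bibitem{Russo}
L.~Russo, ``On the critical percolation probabilities,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~56, pp. 229--237, 1981.

\bibitem{Anari}
N.~Anari, S.~Oveis Gharan, A.~Saberi, and N.~Srivastava, ``Approximating the largest root and applications to interlacing families,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms (SODA)}, 2018; arXiv:1704.03892.

\bibitem{BenBassat}
M.~Ben-Bassat and J.~Raviv, ``Renyi's entropy and the probability of error,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp. 324--331, 1978.

\bibitem{Kostov}
V.~P. Kostov, ``On the geometric properties of Vandermonde's mapping and on the problem of moments,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~112, pp. 203--211, 1989.

\bibitem{Acevedo}
J.~Acevedo, G.~Blekherman, S.~Debus, and C.~Riener, ``The wonderful geometry of the Vandermonde map,'' arXiv:2303.09512, 2023.

\bibitem{Hagerty}
P.~Hagerty and T.~Draper, ``Entropy bounds and statistical tests,'' in \emph{Proc. NIST Random Bit Generation Workshop}, Dec. 2012.

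\end{thebibliography}

\end{document}
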